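# Sharp Thresholds on the Target Data Needed for Externally Valid Policy Evaluation with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial can be reweighted to bound the loss of a policy in a target population, given a fixed model of the selection odds that is accurate up to a factor $\Gamma$ and a normalizing constant. If the odds are unbounded, part of the target population may be invisible in the trial, and a finite-sample certificate needs additional covariates from that population. We determine how many.

For a limit that covers the out-of-sample loss with probability $1-\alpha$, we show that $\lceil1/\alpha\rceil-1$ target individuals suffice for convergence to the worst-case quantile as the trial size $m$ grows. For continuous losses, fewer do not suffice, even in a one-arm trial, and we find the best attainable quantile for each smaller number. For a confidence bound on the mean of a bounded loss, with weights of finite variance, an explicit constant times $\sqrt m$ individuals suffices to match the Wald bound. This constant is optimal in one-arm trials at the least favourable target. We also treat a known normalizing constant, where finitely many target individuals can change the asymptotic efficiency bound.

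## 1 Introduction

Randomized controlled trials remove confounding from the evaluation of a decision policy. They do not ensure that the participants resemble the people to whom the policy will be applied. The usual remedy is to weight each participant by estimated odds of belonging to the target population.

Ek and Zachariah (2023) asked for a certificate for this procedure. They sought a *limit curve* $\ell_\alpha$ that bounds the loss of a future individual with probability $1-\alpha$. The curve should be available before that individual is seen. It should also be valid in finite samples, under miscalibrated odds and under arbitrarily weak overlap.

The last requirement is the difficult one. A group can be common in the target population and so rare in the trial that none of its members is enrolled. Once the sampling model is fitted, the limit of Ek and Zachariah uses trial data alone, and Section 5 shows that its coverage can be below $0.1\%$ at a nominal level of $90\%$. Covariates from the target population can reveal such a group. How many are needed before the certificate costs nothing in large trials?

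One might expect that $n$ target individuals leave a fraction of order $1/n$ unaccounted for, so that the cost disappears only as $n\to\infty$. In fact there are sharp thresholds. We take the sampling model as fixed. Our guarantees hold for general trials and policies, and our converses are proved for one-arm trials with an unbounded odds model.

- **Out-of-sample loss.** We construct a valid limit with no tuning parameters. It converges to the worst-case $(1-\alpha)$-quantile once $n\ge1/\alpha-1$. For every fixed $n$, no valid method converges to a lower quantile level. With continuous losses and $90\%$ coverage, nine target individuals are enough and eight are not.
- **Expected loss.** For bounded losses and weights of finite variance, we construct a finite-sample valid confidence bound that asymptotically matches the Wald bound when $n/\sqrt m$ reaches an explicit constant. Below this constant we find the excess margin, and show that it is unavoidable at the least favourable target.
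- **Known normalization.** For exact, normalized odds we find the least asymptotic variance of a valid limit whose miscoverage gap is $o(m^{-1/2})$, at trial distributions with bounded weights and continuous losses. It depends on the finite number $n$. In an example, nine individuals without outcomes are worth a trial $5.5$ times as large.

Section 2 states the problem and Section 3 relates it to earlier work. Section 4 gives the methods and their optimality, and Section 5 illustrates them. Sections 6 and 7 discuss the results and their limitations. All proofs are in the supplementary material.

## 2 Problem Formulation

An individual has covariates $X$, unmeasured selection factors $U$, an action $A$ and a loss $L<L_{\max}$. The trial distribution $P$ and the target distribution $Q$ under policy $\pi$ factorize as
$$P=P(X,U)\,p(A|X)\,p(L|X,U,A),\qquad Q=Q(X,U)\,p_\pi(A|X)\,p(L|X,U,A).$$
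Both assignment mechanisms are known, and $p(a|x)>0$ whenever $p_\pi(a|x)>0$. The space of $U$ is unrestricted.

A sampling model supplies nominal odds $o(x)\in(0,\infty]$ of belonging to the target rather than the trial. Infinite odds describe ineligible individuals, so $o(X)<\infty$ under $P$. The model comes from an earlier study or from held-out data on which we condition. Define
$$W=o(X)\,\frac{p_\pi(A|X)}{p(A|X)}.$$
As in Ek and Zachariah (2023), we allow miscalibration up to a degree $\Gamma\ge1$. The pair $(P,Q)$ is *admissible* if, for some $c>0$,
$$\frac{cW}{\Gamma}\le\frac{dQ}{dP}\le c\,\Gamma W\qquad\text{on }\{o(X)<\infty\}.\tag{1}$$
The constant $c$ is unknown, except in Section 4.4. We assume no bound on $W$. An admissible pair is *overlapping* if $Q\{o(X)<\infty\}=1$.

We observe $m$ independent trial samples $(X_i,A_i,L_i)$ and, independently, $n$ target covariates $X'_1,\dots,X'_n$. A limit $\widehat\ell\le L_{\max}$ is a possibly randomized function of these data. It is *valid* if the loss $L_0$ of a new individual from $Q$ satisfies
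$$\boxed{\ \mathbb P\{L_0\le\widehat\ell\}\ge1-\alpha\quad\text{for every admissible pair.}\ }\tag{2}$$
Here $0<\alpha<1$, and the probability includes both samples. The *realized coverage* is $C=Q\{L\le\widehat\ell\}$, and the *miscoverage gap* is $\mathbb EC-(1-\alpha)$.

For overlapping pairs, the smallest value of $Q\{L\le\ell\}$ that the inequalities (1) allow is
$$G(\ell)=\frac{\mathbb E_P[W\mathbf 1(L\le\ell)]}{\mathbb E_P[W\mathbf 1(L\le\ell)]+\Gamma^2\,\mathbb E_P[W\mathbf 1(L>\ell)]}.$$
When $\Gamma=1$, this is the target distribution function. A sequence of limits, indexed by $m$, is *sharp* at a pair if $\mathbb P\{\widehat\ell\le\ell\}\to1$ for every $\ell<L_{\max}$ with $G(\ell)>1-\alpha$. We ask for which $n$ validity and sharpness are compatible.

The necessity results use the following condition.

> **(N)** The nominal odds are unbounded: $\sup_x o(x)=\infty$. The trial has one arm: it follows the deterministic policy $\pi$, so that $W=o(X)$.

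Unbounded odds arise from nonconstant logistic models on $\mathbb R^d$ and from exclusion criteria. A method for general trials must in particular handle one arm.

## 3 Background Literature

Weighted conformal prediction gives finite-sample coverage under a known shift (Tibshirani et al., 2019), and Jin et al. (2023) extend it to weights known within bounds. Both use the weight, or the weight bound, of the future individual. Their output is therefore not a single limit for the population. Ek et al. (2023) and Ek and Zachariah (2023) study population limit curves. The latter replace the future weight by a quantile of the trial weights.

A standard way to handle large weights is to clip them and account for the clipped mass (Bottou et al., 2013). Wang and Goel (2026) develop this for conformal prediction with learned weights, raising the nominal level by an estimate of the clipping bias plus a tolerance. Our method also separates large from small weights. It shows exactly when the tolerance for the unseen mass can be zero.

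Our converses hide probability mass from the trial, following Bahadur and Savage (1956). Chatterjee and Diaconis (2018) study the related failure of diagnostics for importance sampling. Yang et al. (2024) prove an impossibility result for completely unknown shifts. We instead fix the odds model and find the amount of target data at which the obstruction ends. The constant $n^n/(n+1)^{n+1}$ below also appears in prediction without shift (Vovk, 2025).

Yang et al. (2024) and Pournaderi (2026) study the efficiency of calibration under covariate shift. Using normalized weights as control variates is classical (Hesterberg, 1995). Section 4.4 shows that finite-sample validity restricts the control-variate coefficient. Our confidence bound uses the test of Gaffke (2005), whose validity was proved by Vlassis and Thomas (2026). Ming et al. (2026) study its efficiency for bounded means.

## 4 Method

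### 4.1 Inferring an out-of-sample limit

For each target covariate, draw $A'_j\sim p_\pi(\cdot|X'_j)$ and compute its weight $W'_j$. All comparisons between weights break ties with independent uniform variables. Let $H$ index the heaviest trial participant and put $M=W_H$. Let $K$ be the number of target individuals who are heavier than participant $H$.

We treat the loss of $H$ as maximal and define
$$\widehat F(\ell)=\frac{\sum_{i\ne H}W_i\mathbf 1(L_i\le\ell)}{\sum_{i\ne H}W_i\mathbf 1(L_i\le\ell)+\Gamma^2\big[M+\sum_{i\ne H}W_i\mathbf 1(L_i>\ell)\big]},$$
with $\widehat F=0$ if $M=0$. The target data enter only through the level
$$t_k=\begin{cases}\dfrac{(1-\alpha)(n+1)}{n+1-k},& k+1\le\alpha(n+1),\\[2mm]\dfrac{n}{n+1}\,[\alpha(n+1)]^{-1/n},& k=0,\ n\ge1,\ \alpha(n+1)<1,\\[2mm]\infty,&\text{otherwise.}\end{cases}\tag{3}$$
With the convention $\inf\emptyset=L_{\max}$, the limit is
$$\ell_\alpha=\inf\{\ell:\widehat F(\ell)\ge t_K\}.\tag{4}$$

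**Theorem 4.1.** *For every $m\ge1$, $n\ge0$, $\Gamma\ge1$ and $\alpha\in(0,1)$, the limit (4) is valid.*

The whole curve is obtained by sorting the trial losses once.

*Remark 1:* If $n\ge1/\alpha-1$, then $t_0=1-\alpha$. So when $K=0$, the level includes no allowance for an unseen group. To see why this can work, suppose that such a group has mass $\epsilon$ and very high losses. It raises the miscoverage to $\alpha+(1-\alpha)\epsilon$, but goes unnoticed only with probability $(1-\epsilon)^n$. The product is at most $\alpha$ for all $\epsilon$ exactly when $n\alpha\ge1-\alpha$.

### 4.2 The number of target covariates

**Theorem 4.2.** *Fix $n$ and an overlapping pair, and let $m\to\infty$. Let $\ell<L_{\max}$.*

*(a) The probability $\mathbb P\{\ell_\alpha\le\ell\}$ tends to $1$ if $G(\ell)>t_0$, and to $0$ if $G(\ell)<t_0$.*

*(b) Assume (N). If any sequence of valid limits satisfies $\mathbb P\{\widehat\ell\le\ell\}\to1$, then $G(\ell)\ge t_0$. In particular, when $L$ has no atoms, valid and sharp limits exist if and only if*
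$$n\ge\lceil1/\alpha\rceil-1.$$

*(c) Suppose that $\Gamma=1$, $n\ge1/\alpha-1$, $\mathbb E_PW^2<\infty$ and $L$ has no atoms. Choose $\ell^*$ with $G(\ell^*)=1-\alpha$. The realized coverage of (4) satisfies*
$$\sqrt m\,(C-1+\alpha)\Rightarrow\mathcal N\Big(0,\ \frac{\mathbb E_P[W^2(\mathbf 1(L\le\ell^*)-1+\alpha)^2]}{(\mathbb E_PW)^2}\Big).$$
*This is also the limit law for the uncorrected self-normalized weighted quantile.*

Part (b) holds at each fixed pair, and covers methods that use the target covariates in any way. For $n\ge1$, we have $t_0<1$ exactly when $\alpha>n^n/(n+1)^{n+1}$. In large trials the curve is therefore informative up to coverage $1-n^n/(n+1)^{n+1}$. For $n=0$, no valid limit stays below any fixed $\ell<L_{\max}$ with probability tending to one.

The levels $t_k$ with $k\ge1$ matter when overlap fails. They cannot be uniformly improved either.

**Proposition 4.3.** *Assume (N), $\Gamma=1$, a fixed $n\ge1/\alpha-1$, and $o(x_\infty)=\infty$ for some $x_\infty$. In an overlapping pair, replace a fraction $\epsilon\in(0,1)$ of the target by individuals with covariate $x_\infty$. Let $N$ be their number in the target sample. Given $N=k$, Theorem 4.2(a) holds with $t_k$ in place of $t_0$.*

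*Suppose that a valid sequence satisfies $\mathbb P\{\widehat\ell\le\ell_k\mid N=k\}\to1$, with $\ell_k<L_{\max}$ and $G(\ell_k)\le t_k$, for every $k\le\alpha(n+1)-1$. Then $G(\ell_k)=t_k$ for every such $k$.*

### 4.3 Inferring the expected loss

In this subsection losses lie in $[0,1)$ and $L_{\max}=1$. Fix $\delta\in(0,1)$. A confidence bound $\widehat\mu$ is *valid* if $\mathbb P\{\mathbb E_QL\le\widehat\mu\}\ge1-\delta$ for every admissible pair.

Let $s(x)=\Gamma^2x$ for $x>0$ and $s(x)=x$ for $x\le0$, with $s'(0)=1$. Define the worst-case mean $\theta$ and its estimate $\widehat\theta$ by
$$\mathbb E_P[W s(L-\theta)]=0,\qquad\sum_iW_i\,s(L_i-\widehat\theta)=0.$$
For $\Gamma=1$, $\widehat\theta$ is the usual self-normalized weighting estimator. Put
$$d=\mathbb E_P[Ws'(L-\theta)],\qquad\sigma^2=\mathbb E_P[W^2s(L-\theta)^2]/d^2.$$
Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z(u)=\Phi^{-1}(1-u)$. The Wald bound $\widehat\theta+\sigma z(\delta)/\sqrt m$ has no finite-sample guarantee.

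To obtain one, set $\widetilde L_H=1$ and $\widetilde L_i=L_i$ for $i\ne H$. Draw independent standard exponential variables $e_i$, and let $\theta^*$ solve
$$\sum_ie_iW_i\,s(\widetilde L_i-\theta^*)=0.$$
Let $\mathbb P^*$ denote probability over the $e_i$, and let $q(u)=\inf\{v:\mathbb P^*\{\theta^*>v\}\le u\}$. For $n\ge1$, define
$$\mu_\delta=\sup_{\delta\le u<1}\Big[1-(\delta/u)^{1/n}\big(1-q(u)\big)\Big]\quad\text{if }K=0,\qquad\mu_\delta=1\quad\text{otherwise.}\tag{5}$$
Its margin is described by
$$\kappa(\tau)=\max_{\delta\le u<1}\Big[\sigma z(u)+\frac{1-\theta}{\tau}\log\frac u\delta\Big],\qquad\tau^*=\frac{(1-\theta)\,\phi(z(\delta))}{\sigma\delta}.$$
Let $u_\tau$ denote the maximizer.

**Theorem 4.4.** *The bound (5) is valid for all $m,n\ge1$. Now fix an overlapping pair with $\mathbb E_PW^2<\infty$ and $\sigma>0$. If $\Gamma>1$, suppose also that $L$ has no atom at $\theta$.*

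*(a) If $n/\sqrt m\to\tau\in(0,\infty)$, then $\sqrt m(\mu_\delta-\widehat\theta)\to\kappa(\tau)$ in probability, and*
$$\mathbb P\{\sqrt m(\mu_\delta-\theta)\le t\}\to\Phi\Big(\frac{t-\kappa(\tau)}\sigma\Big).$$
*The margin $\kappa(\tau)$ equals the Wald margin $\sigma z(\delta)$ if $\tau\ge\tau^*$, and is strictly larger otherwise.*

*(b) Assume (N), and let $Q$ be least favourable, meaning $dQ/dP=Ws'(L-\theta)/d$. This is automatic if $\Gamma=1$. If $n/\sqrt m\to\tau\in(0,\infty)$, every valid sequence satisfies*
$$\limsup_m\mathbb P\{\sqrt m(\widehat\mu-\theta)\le t\}\le\Phi\Big(\frac{t-\kappa(\tau)}\sigma\Big)\qquad\text{for all }t\ge\frac{1-\theta}\tau\log\frac{u_\tau}\delta.$$
*If $n=o(\sqrt m)$, the left side is at most $\delta$ for every $t$.*

In the setting of (b), a valid bound can thus match the Wald bound if and only if $\tau\ge\tau^*$. If $n$ is of larger order than $\sqrt m$, it suffices to use $\lceil\tau\sqrt m\rceil$ of the covariates for any $\tau\ge\tau^*$.

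### 4.4 Known normalizing constant

Suppose that $c$ is known, and rescale the odds so that $c=1$. In this subsection, validity is required only for admissible pairs with $c=1$. The average trial weight now carries information about missing mass.

For $\gamma\in\mathbb R$, put $B=m^{1/8}$, $D=\Gamma B(1+|\gamma|)$ and $\varepsilon_m=3D^2/(\alpha m)$. Define
$$R_i(\ell)=1-\gamma+\Gamma^{-1}W_i\mathbf 1(W_i\le B)\,s\big(\gamma-\mathbf 1(L_i\le\ell)\big).$$
If $\varepsilon_m\le\alpha/2$ and all $W'_j\le B$, let
$$\ell^{(\gamma)}=\inf\Big\{\ell:\frac1m\sum_{i=1}^mR_i(\ell)\le\alpha-\varepsilon_m\Big\}.\tag{6}$$
Otherwise let $\ell^{(\gamma)}=L_{\max}$. The parameter $\gamma$ is a control-variate coefficient. Ordinary weighting corresponds to $\gamma=0$ and self-normalization to $\gamma=1-\alpha$.

**Theorem 4.5.** *The limit (6) is valid whenever $\gamma\le n\alpha$. Now fix $n$ and an overlapping pair with $\mathbb E_PW=1$ for which $L$ has no atoms.*

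*(a) Let $\Gamma=1$, and let $W$ be bounded under $P$. Choose $\ell^*$ with $Q\{L\le\ell^*\}=1-\alpha$, and put*
$$V(\gamma)=\operatorname{Var}_P\big[W(\mathbf 1(L\le\ell^*)-\gamma)\big].$$
*The limit (6) has miscoverage gap $o(m^{-1/2})$, and $m\,\mathbb E(C-1+\alpha)^2\to V(\gamma)$. Under (N), every valid sequence with gap $o(m^{-1/2})$ at this pair satisfies*
$$\liminf_m m\,\mathbb E(C-1+\alpha)^2\ge V_n:=\min_{\gamma\le n\alpha}V(\gamma).$$

*(b) Assume (N), $\Gamma>1$ and $\alpha<\Gamma/(\Gamma+1)$. There is a valid sequence with $\mathbb P\{\widehat\ell\le\ell\}\to1$ for every $\ell<L_{\max}$ satisfying $\Gamma\,\mathbb E_P[W\mathbf 1(L>\ell)]<\alpha$ if and only if $n\ge1/\alpha$.*

In (a), each target individual extends the usable range of $\gamma$ by exactly $\alpha$. Part (b) shows that under miscalibration, knowing $c$ changes the worst-case quantile but does not remove the threshold.

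*Remark 2:* Boundedness in (a) concerns the pair at which performance is measured. Condition (N) concerns the model over which validity is required, so the two are compatible.

## 5 Numerical Illustrations

The numbers in this section are evaluations of formulas, not simulations.

### 5.1 Trial data alone

Consider a one-arm trial with $X\in\{0,1\}$, $L=X$, $L_{\max}=2$ and exact odds. Let
$$P\{X=1\}=Q\{X=0\}=10^{-6},\qquad m=500,\qquad\alpha=0.1.$$
With probability at least $0.9995$, all participants have $X=0$ and equal weights. Apply the construction of Ek and Zachariah (2023) with an even split and their parameter $\beta=1/251$. Its distribution estimate at zero is $250/251$, which exceeds the required level $0.9/(1-\beta)$. The resulting limit is zero, so the overall coverage is below $0.001$.

This contradicts Theorem 4.1 of that paper. Its proof bounds the future weight by an order statistic of the trial weights. But the future weight is drawn under $Q$ and the trial weights under $P$, so they are not exchangeable.

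### 5.2 The thresholds

The table takes $\alpha=0.1$. The first row is the optimal level in Theorem 4.2, where a dash means that the limit is trivial. The second row is the bound in Theorem 4.5(a) when $L$ is independent of $W$ and $\operatorname{Var}_PW=1$. In that case $V(\gamma)=0.18+(0.9-\gamma)^2$.

| $n$ | 0 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| $t_0$ | – | – | 0.951 | 0.923 | 0.910 | 0.903 | 0.901 | 0.900 |
| $V_n$ | 0.99 | 0.54 | 0.43 | 0.34 | 0.27 | 0.22 | 0.19 | 0.18 |

For a $95\%$ confidence bound, the asymptotic threshold of Theorem 4.4 is
$$n\approx2.06\times\frac{1-\theta}{\text{standard error of }\widehat\theta}.$$
With half as many target individuals, the margin increases from $1.64$ to about $2.27$ standard errors.

## 6 Discussion

Target covariates have two roles in policy evaluation. They are used to learn the selection odds, and they certify that the trial has not missed an important part of the population. We have determined how much data the second role requires when the odds are unbounded.

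The thresholds have a common cause. An unseen group increases the error of an evaluation, and it also increases the probability that the target sample reveals the problem. A union bound adds these effects. Our methods let the second offset the first, and each threshold is the point where the two balance for a very small group.

## 7 Broader Impact and Limitations

The methods are intended for settings where an optimistic evaluation can cause harm. Their guarantees rely on independent samples and on (1), which the small target sample does not verify. Fitting the sampling model will usually take many more covariates than our thresholds.

The guarantee (2) is an average over both samples and over the target population. It does not hold separately for each subgroup or data set. The bound (5) is trivial whenever $K>0$. This event has vanishing probability in Theorem 4.4(a), but may be common in small trials.

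Our optimality results are asymptotic in $m$ and are proved under (N). In trials with several arms, outcome regression may reduce the variance further. For $\Gamma>1$ and growing $n$, covariate balancing can lower the worst-case bound itself at targets that are not least favourable (Nie et al., 2021).

# Supplementary Material

## A Proofs

We use two standard facts about empirical processes (van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.14). A VC-subgraph class with a square-integrable envelope is Donsker, so its empirical process is asymptotically equicontinuous in $L^2(P)$. If the envelope is bounded, the moments of the supremum of that process are bounded uniformly in $m$. The classes $\{W(\mathbf 1(L\le\ell)-\gamma):\ell\in\mathbb R\}$ are VC-subgraph.

### A.1 Conditioning on the heaviest participant

We condition on an order statistic, as in the theory of tolerance regions (Tukey, 1947). Include the uniform tie-breaker in each record. Let $\mathcal H$ consist of the index $H$, the weight $M$ and the tie-breaker of $H$. Let $\mathcal E$ be the set of records that are lighter than $H$. Call these records *light* and all others *heavy*, and put $y=Q(\mathcal E)$.

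Given $\mathcal H$, the other $m-1$ trial records are independent with law $P(\cdot|\mathcal E)$. The target records are independent of them and have law $Q$. If $y>0$, then $M>0$. In that case (1) shows that the density $r$ of $Q(\cdot|\mathcal E)$ with respect to $P(\cdot|\mathcal E)$ satisfies
$$c'W/\Gamma\le r\le c'\Gamma W\le c'\Gamma M\tag{7}$$
for some $c'>0$.

Finally, $P(\mathcal E^c)$ is distributed as the minimum of $m$ independent uniform variables. Hence $P(\mathcal E^c)=O_p(1/m)$.

### A.2 Proof of Theorem 4.1

Condition on $\mathcal H$ throughout. Write $\ell(t)=\inf\{\ell:\widehat F(\ell)\ge t\}$. We first show that if $y>0$ and $0<t\le1$, then
$$\mathbb P\{L_0>\ell(t)\mid\text{the new individual is light}\}\le1-t.\tag{8}$$

Let $I=\{0,1,\dots,m\}\setminus\{H\}$, where $0$ indexes the new individual. Put
$$a=\sum_{i\in I\setminus\{0\}}W_i\mathbf 1(L_i<L_0),\qquad b=M+\sum_{i\in I\setminus\{0\}}W_i\mathbf 1(L_i\ge L_0).$$
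If $L_0>\ell(t)$, then $a/(a+\Gamma^2b)\ge t$. By (7),
$$\sum_{i\in I}r_i\mathbf 1(L_i<L_0)\ge c'a/\Gamma,\qquad\sum_{i\in I}r_i\mathbf 1(L_i\ge L_0)\le c'\Gamma b.$$
Therefore the index $0$ belongs to
$$J=\Big\{j\in I:\sum_{i\in I}r_i\mathbf 1(L_i<L_j)\ge t\sum_{i\in I}r_i\Big\}.$$
Considering a member of $J$ with smallest loss gives $\sum_{j\in J}r_j\le(1-t)\sum_{i\in I}r_i$. The joint density of the records in $I$ relative to $P(\cdot|\mathcal E)^m$ is $r_0$. Given their unordered collection, the new individual is thus record $j$ with probability $r_j/\sum_{i\in I}r_i$, as in Tibshirani et al. (2019). This proves (8).

*Case $\alpha(n+1)\ge1$.* Condition further on the number $k$ of heavy records among the $n$ target individuals and the new one. By symmetry, the new individual is heavy with probability $k/(n+1)$, and then $K=k-1$. Otherwise $K=k$.

If $k>\alpha(n+1)$, then $K+1>\alpha(n+1)$ in both cases. The limit is $L_{\max}$ and there is no error.

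If $k\le\alpha(n+1)$, put $t=(1-\alpha)(n+1)/(n+1-k)$. Then $t\le1$ and $t_k\ge t$. By (8), the error probability is at most
$$\frac k{n+1}+\frac{n+1-k}{n+1}(1-t)=\alpha.$$

*Case $\alpha(n+1)<1$.* If $n=0$ or $t_0>1$, the limit is $L_{\max}$. Otherwise an error requires $K=0$, which has probability $y^n$. By (8), the error probability is at most
$$y^n\big[(1-y)+y(1-t_0)\big]=y^n(1-t_0y).$$
The right side has its unique maximum at $y_0=[\alpha(n+1)]^{1/n}$, where it equals $\alpha$. This proves the theorem. Since $y_0<1$, comparison with $y=1$ also shows that $t_0>1-\alpha$ in this case. ∎

### A.3 Hiding mass from the trial

**Lemma A.1.** *Assume (N). Let $P$ be a trial distribution, and let $Q_0$ be a measure of total mass $y\in(0,1]$ with $cW/\Gamma\le dQ_0/dP\le c\Gamma W$. Every limit that is valid over the admissible pairs with this constant $c$ satisfies*
$$\int\mathbf 1(\widehat\ell<L_{\max})\big[1-Q_0\{L\le\widehat\ell\}\big]\,d(P^m\times Q_0^n)\le\alpha.\tag{9}$$
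*For losses in $[0,1)$, every valid confidence bound satisfies*
$$(P^m\times Q_0^n)\Big\{\widehat\mu<\int L\,dQ_0+1-y\Big\}\le\delta.\tag{10}$$
*Any auxiliary randomization is averaged over.*

*Proof.* In a one-arm trial, any two laws of $(X,U,L)$ that satisfy (1) form an admissible pair. Indeed, appending $L$ to $U$ makes the conditional loss distribution the same under both.

Fix a loss value $l<L_{\max}$, and choose $x$ with $c\,o(x)>1$. Let $\Delta$ be a point mass with covariate $x$ and loss $l$. Put $\eta=(1-y)/(c\,o(x)-y)$, which is zero if $o(x)=\infty$. Define
$$P'=(1-\eta)P+\eta\Delta,\qquad Q'=(1-\eta)Q_0+[1-(1-\eta)y]\Delta.$$
For finite $o(x)$ we have $1-(1-\eta)y=c\,o(x)\eta$. In either case $(P',Q')$ is admissible with constant $c$.

The law of its data dominates $(1-\eta)^{m+n}P^m\times Q_0^n$. By (N), $\eta$ can be made arbitrarily small. Validity therefore gives
$$\int\big[Q_0\{L>\widehat\ell\}+(1-y)\mathbf 1(\widehat\ell<l)\big]\,d(P^m\times Q_0^n)\le\alpha.$$
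Letting $l\uparrow L_{\max}$ proves (9). Similarly, $\mathbb E_{Q'}L\to\int L\,dQ_0+1-y$ as $\eta\to0$ and $l\uparrow1$, which proves (10). ∎

### A.4 Proof of Theorem 4.2

(a) For an overlapping pair, $Q\ll P$ and $0<\mathbb E_PW<\infty$. Since $P(\mathcal E^c)\to0$ in probability, so does $Q(\mathcal E^c)$. Hence $\mathbb P\{K=0\}\to1$. Also $M/m\to0$, so the law of large numbers gives $\widehat F(\ell)\to G(\ell)$. The claim follows because $\ell_\alpha\le\ell$ if and only if $\widehat F(\ell)\ge t_K$.

(b) Let $Q^\circ$ have $P$-density proportional to $W[\mathbf 1(L\le\ell)+\Gamma^2\mathbf 1(L>\ell)]$. It satisfies (1), and $Q^\circ\{L\le\ell\}=G(\ell)$. The density $dQ^\circ/dQ$ is bounded and $n$ is fixed. So $\mathbb P\{\widehat\ell\le\ell\}\to1$ also under $(P,Q^\circ)$. Applying (9) with $Q_0=yQ^\circ$ and letting $m\to\infty$ gives
$$y^n[1-yG(\ell)]\le\alpha\qquad\text{for all }y\in(0,1].$$
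If $n=0$, this fails for small $y$, so no such $\ell$ exists. If $\alpha(n+1)\ge1$, take $y=1$. In the remaining case, take $y=[\alpha(n+1)]^{1/n}$. Both choices give $G(\ell)\ge t_0$.

If $n\ge1/\alpha-1$, then $t_0=1-\alpha$ and (4) is sharp by (a). Otherwise $t_0>1-\alpha$. When $L$ has no atoms, $G$ is continuous, so some $\ell<L_{\max}$ satisfies $1-\alpha<G(\ell)<t_0$. This rules out sharpness.

(c) Let $F_m(\ell)=\sum_iW_i\mathbf 1(L_i\le\ell)/\sum_iW_i$. Both the jumps of $F_m$ and $\sup_\ell|\widehat F(\ell)-F_m(\ell)|$ are at most $M/\sum_iW_i$. This is $o_p(m^{-1/2})$ because $\mathbb E_PW^2<\infty$. Since $\mathbb P\{K=0\}\to1$,
$$F_m(\ell_\alpha)=1-\alpha+o_p(m^{-1/2}).$$
Uniform convergence of $F_m$ gives $C=G(\ell_\alpha)\to1-\alpha$ in probability. The finite measure $W^2dP$ is absolutely continuous with respect to $Q$. Hence $W\mathbf 1(L\le\ell_\alpha)$ approaches $W\mathbf 1(L\le\ell^*)$ in $L^2(P)$, in probability. Equicontinuity now gives
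$$\sqrt m(C-1+\alpha)=-\sqrt m\,[F_m(\ell^*)-G(\ell^*)]+o_p(1),$$
and the central limit theorem applies. The same argument applies to the $(1-\alpha)$-quantile of $F_m$. ∎

### A.5 Proof of Proposition 4.3

The argument for Theorem 4.2(a) gives $\mathbb P\{K=N\}\to1$, which proves the first claim.

Given $N$, the law of the data depends neither on $\epsilon$ nor on the loss at $x_\infty$. Choose that loss above all the $\ell_k$. Put $k^*=\lfloor\alpha(n+1)\rfloor-1$, and let $b_{n,k}=\binom nk\epsilon^k(1-\epsilon)^{n-k}$. Validity implies, for every $\epsilon\in(0,1)$,
$$\alpha\ge\sum_{k\le k^*}b_{n,k}[1-(1-\epsilon)t_k]+(1-\epsilon)\sum_{k\le k^*}b_{n,k}[t_k-G(\ell_k)].$$
Since $(1-\epsilon)b_{n,k}t_k=(1-\alpha)b_{n+1,k}$, the first sum equals $\alpha+O(\epsilon^{k^*+1})$. The terms of the second sum are nonnegative. If $G(\ell_k)<t_k$ for some $k\le k^*$, its term has order $\epsilon^k$. This contradicts the inequality for small $\epsilon$. ∎

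### A.6 Proof of Theorem 4.4

We use the following theorem of Vlassis and Thomas (2026). Let $Y_1,\dots,Y_k$ be independent and nonnegative, with means at most one. Let $e_0,\dots,e_k$ be independent standard exponential variables, independent of the $Y_i$. Then
$$T=\mathbb P^*\Big\{\sum_{i=1}^ke_iY_i\le\sum_{i=0}^ke_i\Big\}\quad\text{satisfies}\quad\mathbb P\{T\le u\}\le u\ \text{ for all }u\in(0,1).\tag{11}$$

*Validity.* Condition on $\mathcal H$. An error requires $K=0$, which has probability $y^n$ and is independent of the trial data. We may therefore assume $y^n>\delta$. Put $u=\delta/y^n\in[\delta,1)$ and $\vartheta=\mathbb E_Q[L|\mathcal E]<1$.

By (7), $r\cdot(L-\vartheta)\le(c'/\Gamma)Ws(L-\vartheta)$. So $Ws(L-\vartheta)$ has nonnegative mean under $P(\cdot|\mathcal E)$. The variables
$$Y_i=1-\frac{W_i\,s(L_i-\vartheta)}{M\,s(1-\vartheta)},\qquad i\ne H,$$
are thus independent and nonnegative, with means at most one. With $e_H$ in the role of $e_0$, the statistic in (11) is
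$$T=\mathbb P^*\Big\{\sum_{i=1}^me_iW_i\,s(\widetilde L_i-\vartheta)\ge0\Big\}=\mathbb P^*\{\theta^*\ge\vartheta\}.$$
If $q(u)<\vartheta$, then $T\le u$. So this event has probability at most $u$. Outside it, on $\{K=0\}$,
$$\mu_\delta\ge1-y[1-q(u)]\ge y\vartheta+1-y\ge\mathbb E_QL.$$
The error probability is therefore at most $y^nu=\delta$.

*Part (a).* By (1) and the Cauchy–Schwarz inequality,
$$Q(\mathcal E^c)\le c\Gamma\,\big(\mathbb E_P[W^2\mathbf 1_{\mathcal E^c}]\big)^{1/2}P(\mathcal E^c)^{1/2}=o_p(m^{-1/2}).$$
Since $n=O(\sqrt m)$, we get $\mathbb P\{K=0\}\to1$.

The function $\Psi_m(v)=m^{-1}\sum_iW_is(L_i-v)$ is continuous and decreasing, so $\widehat\theta\to\theta$ by the law of large numbers. On $[\theta-\rho,\theta+\rho]$, its slopes lie between the two values $-m^{-1}\sum_iW_is'(L_i-\theta\pm\rho)$. Both tend to $-d$ as $m\to\infty$ and then $\rho\to0$. Consequently $\sqrt m(\widehat\theta-\theta)\Rightarrow\mathcal N(0,\sigma^2)$, and $\sqrt m\,\Psi_m(\widehat\theta+t/\sqrt m)\to-td$ in probability for each $t$.

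Put $a_i=W_is(\widetilde L_i-\widehat\theta-t/\sqrt m)$. Since $M=o_p(\sqrt m)$, we have in probability
$$m^{-1/2}\sum_ia_i\to-td,\qquad m^{-1}\sum_ia_i^2\to d^2\sigma^2,\qquad m^{-1/2}\max_i|a_i|\to0.$$
Lindeberg's theorem gives
$$\mathbb P^*\{\theta^*>\widehat\theta+t/\sqrt m\}=\mathbb P^*\Big\{\sum_ie_ia_i>0\Big\}\to1-\Phi(t/\sigma).$$
Hence $\sqrt m[q(u)-\widehat\theta]\to\sigma z(u)$ in probability. By monotonicity, the convergence is uniform on $[\delta,u_0]$ for each $u_0<1$.

The expression in (5) equals $q(u)+[1-(\delta/u)^{1/n}][1-q(u)]$. After subtracting $\widehat\theta$ and multiplying by $\sqrt m$, it converges uniformly on $[\delta,u_0]$ to the function that defines $\kappa(\tau)$. For $u\ge u_0$, it is at most $\sigma z(u_0)+\tau^{-1}\log(1/\delta)+o_p(1)$. The constant in this bound is below $\kappa(\tau)$ when $u_0$ is close to one. This proves both convergence claims.

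The derivative of the function that defines $\kappa(\tau)$ has the sign of
$$\frac{\phi(z(u))}u-\frac{\sigma\tau}{1-\theta}.$$
The normal hazard rate is strictly increasing, so the first term decreases strictly in $u$, with limit zero at $u=1$. The maximizer is therefore unique. It equals $\delta$ exactly when $\tau\ge\tau^*$.

*Part (b).* Put $\lambda=\tau^{-1}\log(u_\tau/\delta)$ and $\zeta=(dQ/dP)(L-\theta)$. Then $\mathbb E_P\zeta=0$ and $\mathbb E_P\zeta^2=\sigma^2$. Choose a bounded function $h$ with
$$\mathbb E_Ph=0,\qquad\mathbb E_P[\zeta h]>t-(1-\theta)\lambda.$$
Let $P_h=(1+h/\sqrt m)P$, and let $Q_h$ be the probability distribution proportional to $(1+h/\sqrt m)Q$. Put $y=1-\lambda/\sqrt m$ and $Q_0=yQ_h$. For large $m$, Lemma A.1 applies to $(P_h,Q_0)$, and
$$\int L\,dQ_0+1-y=\theta+\frac{\mathbb E_P[\zeta h]+(1-\theta)\lambda+o(1)}{\sqrt m}>\theta+\frac t{\sqrt m}.$$
For the event $\mathcal A=\{\widehat\mu\le\theta+t/\sqrt m\}$, inequality (10) thus gives $y^n(P_h^m\times Q_h^n)(\mathcal A)\le\delta$.

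We have $y^n\to\delta/u_\tau$. Also $\chi^2(Q_h\|Q)=O(1/m)$ and $n=o(m)$, so the total variation distance between $Q_h^n$ and $Q^n$ tends to zero. Therefore
$$\limsup_m(P_h^m\times Q^n)(\mathcal A)\le u_\tau.$$
Write $\|h\|^2=\mathbb E_Ph^2$. Under $P^m$, the log-likelihood ratio $\log(dP_h^m/dP^m)$ converges to $\mathcal N(-\|h\|^2/2,\|h\|^2)$. The Neyman–Pearson lemma then gives
$$\limsup_m(P^m\times Q^n)(\mathcal A)\le\Phi\big(\|h\|-z(u_\tau)\big).$$
For $t\ge(1-\theta)\lambda$, bounded approximations to multiples of $\zeta$ bring $\|h\|$ arbitrarily close to $[t-(1-\theta)\lambda]/\sigma$. Since $\kappa(\tau)=\sigma z(u_\tau)+(1-\theta)\lambda$, this is the stated bound.

If $n=o(\sqrt m)$, take $h=0$ and any positive $\lambda>t/(1-\theta)$. Then $y^n\to1$, and (10) gives $\limsup_m\mathbb P(\mathcal A)\le\delta$. ∎

### A.7 Proof of Theorem 4.5

*Validity.* We may assume $\varepsilon_m\le\alpha/2$. Put $y=Q\{W\le B\}$, $g=\max(\gamma,0)(1-y)$ and $\varrho(\ell)=\mathbb E_PR_1(\ell)$. By (1),
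$$\varrho(\ell)\ge1-\gamma+\gamma y-Q\{L\le\ell,\ W\le B\}.$$
Consequently $\varrho(\ell)+g\ge Q\{L>\ell\}\ge0$ for all $\ell\le L_{\max}$.

We adapt the symmetrization used in conformal risk control (Angelopoulos et al., 2024). Let $\widehat\ell$ be the infimum in (6), computed without checking the target weights. Add an independent record from $P$, with function $R_0$, and let $\bar R$ be the average of $R_0,\dots,R_m$. All these functions are nonincreasing and right-continuous, and lie within $D$ of $1-\gamma$.

Put $a=\alpha-D^2/(2\alpha m)\ge\alpha/2$ and $\widetilde\ell=\inf\{\ell:\bar R(\ell)\le a\}$. The average in (6) differs from $\bar R$ by at most $2D/m$, and $\alpha-\varepsilon_m+2D/m\le a$. Hence $\widetilde\ell\le\widehat\ell$. Using monotonicity and then exchangeability,
$$\begin{aligned}\mathbb E\,Q\{L>\widehat\ell\}&\le\mathbb E[R_0(\widehat\ell)+g]-[\varrho(L_{\max})+g]\,\mathbb P\{\widehat\ell=L_{\max}\}\\&\le\mathbb E[\bar R(\widetilde\ell)+g]-[\varrho(L_{\max})+g]\,\mathbb P\{\widetilde\ell=L_{\max}\}\\&\le a+g+\mathbb E\big[\bar R(L_{\max})-\varrho(L_{\max})-a\big]_+.\end{aligned}$$
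The last step uses $\bar R(\widetilde\ell)\le a$ on $\{\widetilde\ell<L_{\max}\}$. Since $(x-a)_+\le x^2/(4a)$, the final expectation is at most $D^2/(2\alpha m)$. The total is at most $\alpha+g$.

Independently, all target weights pass the check with probability $y^n$. If $\gamma\le n\alpha$, the error probability is therefore at most
$$y^n(\alpha+g)\le\alpha\,y^n[1+n(1-y)]\le\alpha.$$

*Part (a), attainment.* For large $m$, no weight exceeds $B$ almost surely, and $\varrho(\ell)=Q\{L>\ell\}$. Put
$$\nu_m(\ell)=\sqrt m\Big[\frac1m\sum_{i=1}^mR_i(\ell)-\varrho(\ell)\Big],\qquad T_m=\sqrt m(C-1+\alpha).$$
The empirical average has jumps of size $O(1/m)$, and $\varepsilon_m=o(m^{-1/2})$. So $T_m=\nu_m(\widehat\ell)+o(1)$ on $\{-\infty<\widehat\ell<L_{\max}\}$, with a deterministic bound on the remainder. At either endpoint, (6) directly gives $|T_m|\le\sup|\nu_m|+o(1)$.

Thus $T_m$ has bounded fourth moments, and $C\to1-\alpha$ in probability. Equicontinuity gives $T_m=\nu_m(\ell^*)+o_p(1)\Rightarrow\mathcal N(0,V(\gamma))$. The first two moments converge by uniform integrability.

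*Part (a), lower bound.* Define $T_m$ in the same way for the competing sequence, so that $\mathbb ET_m\to0$. We may pass to a subsequence along which $\mathbb ET_m^2$ converges to a finite lower limit $v$. Then $C\to1-\alpha$ in probability.

Let $h$ be bounded, with $\mathbb E_Ph=0$ and $\lambda:=-\mathbb E_P[Wh]\ge0$. Apply (9) to $P_h=(1+h/\sqrt m)P$ and $Q_0=WP_h$, which has mass $1-\lambda/\sqrt m$. Let $\Lambda$ and $\Lambda'$ be the products of $1+h/\sqrt m$ over the trial records and the complete target records, respectively. Put $J(\ell)=\mathbb E_P[Wh\mathbf 1(L\le\ell)]$. Since $C=1$ when $\widehat\ell=L_{\max}$, inequality (9) reads
$$\alpha\ge\mathbb E\Big[\Lambda\Lambda'\Big(\alpha-\frac{T_m+J(\widehat\ell)\mathbf 1(\widehat\ell<L_{\max})}{\sqrt m}\Big)\Big],$$
with the expectation taken under $P^m\times Q^n$.

Here $\mathbb E[\Lambda\Lambda']=(1-\lambda/\sqrt m)^n$, and $\Lambda'\to1$ uniformly. Also $\mathbb E\Lambda=1$ and $\operatorname{Var}\Lambda\le e^{\|h\|^2}-1$. Finally, $|J(\widehat\ell)-J(\ell^*)|\le\|h\|_\infty|C-1+\alpha|$ and $\mathbb P\{\widehat\ell=L_{\max}\}\to0$. Multiplying by $\sqrt m$ gives
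$$\liminf_m\mathbb E[\Lambda T_m]\ge-n\alpha\lambda-J(\ell^*)=-\mathbb E_P\big[W(\mathbf 1(L\le\ell^*)-n\alpha)h\big].\tag{12}$$

Let $\gamma^*$ attain $V_n$, and put $\zeta=W(\mathbf 1(L\le\ell^*)-\gamma^*)$. Since $V'(\gamma^*)=-2\operatorname{Cov}_P(W,\zeta)$, optimality gives
$$\operatorname{Cov}_P(W,\zeta)\ge0,\qquad(\gamma^*-n\alpha)\operatorname{Cov}_P(W,\zeta)=0.$$
Take $h=-\epsilon(\zeta-\mathbb E_P\zeta)$ with $\epsilon>0$. The first relation gives $\lambda\ge0$. The second shows that the right side of (12) equals $\epsilon V_n$. Because $\mathbb ET_m\to0$, the Cauchy–Schwarz inequality yields
$$\epsilon V_n\le\big[(e^{\epsilon^2V_n}-1)\,v\big]^{1/2}.$$
Letting $\epsilon\to0$ proves $v\ge V_n$.

*Part (b).* If $n\ge1/\alpha$, use (6) with $\gamma=1$. Then $R_i(\ell)=\Gamma W_i\mathbf 1(W_i\le B,\ L_i>\ell)$. The target weights pass the check with probability tending to one, and the law of large numbers gives the claim.

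Conversely, suppose that such a sequence exists. For $\alpha'\in(0,\alpha)$, choose $\ell<L_{\max}$ with $\Gamma\mathbb E_P[W\mathbf 1(L>\ell)]=\alpha'$. Let $Q_0$ have $P$-density $\Gamma W$ on $\{L>\ell\}$ and $\rho W$ elsewhere, where
$$\rho=\frac{1-\epsilon-\alpha'}{1-\alpha'/\Gamma}.$$
Its mass is $1-\epsilon$. We have $1/\Gamma\le\rho\le1$ whenever
$$0<\epsilon\le(1-1/\Gamma)\,[1-\alpha(1+1/\Gamma)],$$
and the right side is positive by assumption.

Since $dQ_0/dQ$ is bounded, the $P^m\times Q_0^n$ measure of $\{\widehat\ell>\ell\}$ tends to zero. Inequality (9) gives $(1-\epsilon)^n(\alpha'+\epsilon)\le\alpha$. Let $\alpha'\uparrow\alpha$, and compare first-order terms as $\epsilon\downarrow0$. This gives $n\alpha\ge1$. ∎
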